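\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\one}{\mathbf{1}}

\title{Robust Least Squares Learning with Arbitrary Kernels\\ and Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares learning in a reproducing kernel Hilbert space (RKHS) when nothing is assumed about the growth of the kernel or the distribution of the inputs. The conditional second moment of the output is bounded by a known constant, and the training data are drawn independently from any distribution within total variation distance $\delta$ of the true one.
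First, we construct an estimator which satisfies an oracle inequality with leading constant one, exponential tails and an error linear in $\delta$. It needs no knowledge of $\delta$, the confidence level or the best regularization parameter.
Second, for every kernel and every ball of the RKHS large enough to reach the scale of the outputs, we determine the minimax excess risk up to universal constant factors. For the linear kernel this removes the logarithmic factor from the distribution-free bound of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy.
Third, we show that a ball can be learned uniformly over all input distributions if and only if the kernel is the sum of a bounded kernel and a kernel of finite rank. If the kernel is unbounded, no estimator with values in the ball can do so.
The results are statistical: our estimator is not computationally efficient.
\end{abstract}

\section{Introduction}

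Kernel methods fit a function to input-output data by minimizing a regularized empirical risk over an RKHS. Two questions arise whenever they are used. One is how close the risk of the fitted function comes to the optimal risk. The other is whether the answer survives when the data come from a perturbation of the distribution of interest.

Both questions are well understood for bounded kernels. Caponnetto and De Vito \cite{CaV07} and Blanchard and M\"ucke \cite{BM16} obtain optimal rates in terms of the effective dimension. Christmann and Steinwart \cite{CS07} and Hable and Christmann \cite{HC11} prove robustness for Lipschitz losses and a fixed regularization parameter. Guo, Xu and Zhang \cite{GXZ20}, whose paper is our starting point, allow the kernel and the cost to be unbounded. They dominate the cost by a gauge function, which for least squares involves $k(x,x)$. They then prove robustness and uniform consistency of the empirical risk when the true and the perturbed distributions satisfy moment conditions on the gauge. Zhang, Xu and Sun \cite{ZXS24} extend the robustness analysis to the minimizers. As observed in \cite{GXZ20}, uniform consistency over such a restricted family is a relative of learnability \cite{SSS10}, which asks for uniformity over all distributions. The effect of an optimally chosen regularization parameter is left open there. This leads us to ask for which kernels the conditions on the inputs can be dropped, and what accuracy and robustness are then attainable.

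The closest earlier work concerns the linear kernel on $\R^d$. For bounded outputs and arbitrary inputs, Forster and Warmuth \cite{FW02} obtain an expected excess risk of order $d/N$ from $N$ observations. Their predictor is not linear, and no linear predictor can achieve this \cite{Sha15,MVZ21}. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ21} show that estimators which are optimal in expectation may fail with constant probability. Assuming only a bounded conditional second moment of the output, they construct an estimator whose excess risk is of order
\begin{equation}\label{eq:mvz}
\frac{d\log(N/d)+t}{N}
\end{equation}
with probability $1-e^{-t}$. The logarithm comes from covering the class of truncated linear functions.

We work with the squared cost under the same condition, normalized as $\E[y^2\mid x]\le1$. The data are i.i.d.\ from a distribution within total variation distance $\delta$ of the true one. Our contribution has three parts.

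First, for every kernel we construct an estimator $\hat g_N$ whose risk satisfies, for every $t\ge1$ and with probability at least $1-e^{-t}$,
\[
R(\hat g_N)\le \inf_{f\in\Hk,\ \lambda>0}\Big\{R(f)+C\lambda\|f\|_k^2+C\,\frac{\NN_N(\lambda)}{N}\Big\}+C\Big(\frac tN+\delta\Big)
\]
(Theorem \ref{t:main}). Here $C$ is universal, and $\NN_N(\lambda)$ is the expected empirical effective dimension, which is finite without any moment condition. For the linear kernel the excess risk is $O((d+t)/N+\delta)$. To our knowledge, this improvement of \eqref{eq:mvz} is new even for $\delta=0$.

Second, we show that the bound is minimax optimal for each individual kernel. Let $\omega_n$ be the supremum of the smallest eigenvalue of an $n\times n$ Gram matrix, divided by $n$. For the ball of radius $\beta$ with $\beta^2\sup_xk(x,x)\ge1$, and for $t\ge2$, the minimax excess risk equals
\[
\min\Big\{1,\ \inf_{n\ge1}\Big(\frac nN+\beta^2\omega_n\Big)+\frac tN+\delta\Big\}
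\]
up to universal constant factors (Theorem \ref{t:minimax}).

Third, we classify the kernels. A ball is learnable over all input distributions exactly when the kernel is a bounded kernel plus a kernel of finite rank (Theorem \ref{t:char}). For every unbounded kernel, all estimators with values in the ball fail (Theorem \ref{t:proper}). Some restriction on the inputs, such as that of \cite{GXZ20}, is therefore unavoidable for empirical risk minimization over the ball.

The proof of the upper bound uses no covering argument. We discard a random half of the sample. With a probability that is exponentially small only in the effective dimension, $t$ and $N\delta$, this removes every harmful observation. We repeat the experiment often enough and aggregate the results. Drawing random subsets until one is clean is an old device \cite{FB81}. The main work is to show that few observations are harmful, although the comparator $f$ and the outputs may be heavy tailed. The tools borrowed along the way are credited where they appear.

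Section 2 describes the model and the random candidates. Section 3 analyses their leave-one-out stability. Section 4 proves the oracle inequality, Section 5 derives the minimax rates and the classification, and Section 6 lists what remains open.

\section{Problem statement}

Let the input space $X$ be a standard Borel space and let $Z=X\times\R$. For a distribution $P$ on $Z$ with input marginal $P_X$, the risk of a measurable function $g$ is
\[
R(g)=R_P(g):=\E_P\big[(y-g(x))^2\big]\in[0,\infty].
\]

\begin{assu}\label{A}
The true distribution satisfies $\E_P[y^2\mid x]\le1$ almost surely.
\end{assu}

We write $\PP$ for the set of all such distributions, and $m(x):=\E_P[y\mid x]\in[-1,1]$ for the regression function. Thus $R(g)=R(m)+\|g-m\|^2$, where $\|\cdot\|$ is the norm of $L^2(P_X)$. Throughout, $C$ and $c$ denote positive universal constants which may change from line to line.

\begin{rem}
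Any known bound in Assumption \ref{A} can be reduced to $1$ by rescaling. The assumption is taken from \cite{MVZ21}, where its necessity for distribution-free linear regression is discussed. It places no restriction on $P_X$. Being conditional, it is not implied by the unconditional moment bounds of \cite{GXZ20}.
\end{rem}

\subsection{Reproducing kernel Hilbert space}

Let $k:X\times X\to\R$ be a measurable positive semidefinite kernel with RKHS $\Hk$, and put $\Phi(x):=k(\cdot,x)$. The \emph{rank} of $k$ is $\dim\Hk$, and $k$ is \emph{bounded} if $\sup_xk(x,x)<\infty$. For $\beta>0$ let
\[
\F:=\{f\in\Hk:\|f\|_k\le\beta\},\qquad \vt(P):=\inf_{f\in\F}R_P(f).
\]

For a finite list of inputs with Gram matrix $G$ and for $\alpha>0$, the \emph{hat matrix} is $H=G(G+\alpha I)^{-1}$. For $\alpha=0$ it is the limit as $\alpha\downarrow0$, that is, the projector onto the range of $G$. We have $0\preceq H\preceq I$. The number $D_\alpha:=\tr H$ is continuous and nonincreasing in $\alpha\ge0$, and tends to $0$ as $\alpha\to\infty$. The \emph{effective dimension} is
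\[
\NN_N(\lambda):=\E\,D_{N\lambda}(x_1,\dots,x_N),\qquad x_1,\dots,x_N\ \text{i.i.d.\ from }P_X .
\]

Let $T(a):=\max\{-1,\min\{1,a\}\}$. Given pairs $(x_i,u_i)_{i\in I}$ and $\alpha\ge0$, the \emph{base predictor} is defined as follows. To predict at $x$, append $x$ to the inputs under a new index $*$, form the hat matrix $H$ of the enlarged list, and return
\begin{equation}\label{eq:base}
T\Big(\sum_{i\in I}H_{*i}u_i\Big).
\end{equation}
This is the forecaster of Vovk \cite{Vov01} and Azoury and Warmuth \cite{AW01}, followed by truncation.

\subsection{Contamination of the training data}

As in \cite{GXZ20}, the learner sees i.i.d.\ data $\tilde z_1,\dots,\tilde z_N$ from a distribution $Q$, but is judged under $P$. We assume only that
\[
\TV(P,Q):=\sup_A|P(A)-Q(A)|\le\delta .
\]
Both inputs and outputs may be corrupted, and $Q$ need not belong to $\PP$. By maximal coupling there is a \emph{clean sample} $z_i=(x_i,y_i)$ from $P$ such that the pairs $(z_i,\tilde z_i)$ are i.i.d.\ and $\Pr(z_i\ne\tilde z_i)\le\delta$. An \emph{estimator} is a measurable rule which maps $N$ observations to a function on $X$. That function need not lie in $\Hk$.

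\subsection{Random candidates}

Let $N\ge6$ and $L:=\lfloor N/6\rfloor\ge N/12$. We use the three blocks
\[
I_1=\{1,\dots,2L\},\qquad I_2=\{2L+1,\dots,4L\},\qquad I_3=\{4L+1,\dots,6L\}.
\]

\begin{defi}\label{d:cand}
Given a sample $(x_i,y_i)$ and an integer $K\ge1$, a \emph{candidate of level $K$} is generated as follows.
\begin{enumerate}
\item Draw independent fair bits $s_i$ for $i\in I_1\cup I_2$ and $r_i$ for $i\in I_1$. We call them the \emph{masks}.
\item Let $\alpha\ge0$ be the smallest number with $D_\alpha(x_i:i\in I_2,\ s_i=1)\le5K$.
\item Put $u_i:=2r_iy_i$. For $n=L+1,\dots,2L$, train the base predictor with parameter $\alpha$ on the pairs $(x_i,u_i)$ with $i<n$ and $s_i=1$. Return the average of these $L$ functions.
\end{enumerate}
\end{defi}

An observation with $s_i=0$ is not used at all. The bit $r_i$ can suppress an output without changing any hat matrix, and the factor $2$ keeps the conditional mean of $u_i$ equal to $m(x_i)$ on clean data. The block $I_3$ is reserved for aggregation.

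\section{Stability analysis}

All data in this section are clean. We use the inequality for self-bounding functions \cite[Theorem 6.12]{BLM13}. Let $S\ge0$ be a function of independent variables. Suppose there are functions $S_i$, not depending on the $i$th variable, with $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le S$. Then $\E e^{\theta S}\le\exp((e^\theta-1)\E S)$ for all real $\theta$. Taking $\theta=\pm1$ gives
\begin{equation}\label{eq:sb}
\Pr(S\ge2\E S+t)\le e^{-t},\qquad \Pr(S\le\tfrac12\E S-t)\le e^{-t}.
\end{equation}
Sums of independent $[0,1]$-valued variables are a special case.

\begin{lema}\label{l:dof}
Deleting an input does not increase $D_\alpha$, and $H_{ii}\le\min\{1,k(x_i,x_i)/\alpha\}$ for $\alpha>0$. If the pairs $(x_i,s_i)$ are independent, then $S=D_\alpha(x_i:s_i=1)$ satisfies \eqref{eq:sb}.
\end{lema}

\begin{proof}
Let $\alpha>0$ and $\Sigma=\sum_j\Phi(x_j)\otimes\Phi(x_j)$. Then $D_\alpha=\tr\Sigma(\Sigma+\alpha I)^{-1}$ is nondecreasing in $\Sigma$, and
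\[
H_{jj}=\langle\Phi(x_j),(\Sigma+\alpha I)^{-1}\Phi(x_j)\rangle_k .
\]
This gives the first two claims. Deleting $x_i$ can only increase $H_{jj}$ for $j\ne i$, so it lowers $D_\alpha$ by at most $H_{ii}\le1$. These decrements add up to at most $D_\alpha$. The same holds for $\alpha=0$ by continuity. Hence $S$ is self-bounding.
\end{proof}

The next lemma strengthens the leave-one-out bounds of \cite{FW02,MVZ21} by a quadratic term on the left. That term will pay for the variance in the subsequent martingale argument.

\begin{lema}\label{l:loo}
Take any pairs $(x_i,u_i)_{i\in I}$, any numbers $m_i\in[-1,1]$ and any $\alpha\ge0$. Let $H$ be the hat matrix of the inputs and let $\xi_i=u_i-m_i$. Let $p_i$ be the value at $x_i$ of the base predictor trained on the other pairs. Then every $f\in\Hk$, with $f_i=f(x_i)$, satisfies
\[
\sum_i\Big[(p_i-m_i)^2-(f_i-m_i)^2+\tfrac16(p_i-f_i)^2\Big]\le\alpha\|f\|_k^2+2\xi^\top H\xi+5\sum_iH_{ii}|u_i| .
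\]
\end{lema}

\begin{proof}
By continuity we may take $\alpha>0$. We write $|\cdot|$ for the Euclidean norm of a vector of values at the inputs. For a vector $v$, let $\varphi_v\in\Hk$ be the ridge regression fit to $v$. It is linear in $v$, its vector of values is $Hv$, and $|\varphi_v|^2+\alpha\|\varphi_v\|_k^2=v^\top Hv$. The functional $\mathcal J(f)=|f-m|^2+\alpha\|f\|_k^2$ satisfies
\[
\mathcal J(f)=\mathcal J(\varphi_m)+|f-\varphi_m|^2+\alpha\|f-\varphi_m\|_k^2 .
\]
With $b=Hu$ we obtain
\[
|b-m|^2\le \mathcal J(\varphi_u)=\mathcal J(\varphi_m)+\xi^\top H\xi\le \mathcal J(f)-|f-Hm|^2+\xi^\top H\xi .
\]
Since $\frac12|b-f|^2\le|f-Hm|^2+|H\xi|^2$ and $H^2\preceq H$, it follows that
\begin{equation}\label{eq:ridge}
|b-m|^2+\tfrac12|b-f|^2\le|f-m|^2+\alpha\|f\|_k^2+2\xi^\top H\xi .
\end{equation}

Because $|m_i|\le1$, we have $(b_i-m_i)^2\ge(T(b_i)-m_i)^2+(b_i-T(b_i))^2$. Combining this with $a^2+\frac12a'^2\ge\frac13(a+a')^2$ gives
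\[
(b_i-m_i)^2+\tfrac12(b_i-f_i)^2\ge(T(b_i)-m_i)^2+\tfrac13(T(b_i)-f_i)^2 .
\]
By \eqref{eq:base}, $p_i=T(b_i-H_{ii}u_i)$. Thus $e_i:=|p_i-T(b_i)|\le\min\{2,H_{ii}|u_i|\}$, and
\[
(p_i-m_i)^2\le(T(b_i)-m_i)^2+4e_i,\qquad \tfrac16(p_i-f_i)^2\le\tfrac13(T(b_i)-f_i)^2+e_i .
\]
Summing over $i$ and applying \eqref{eq:ridge} finishes the proof.
\end{proof}

We now pass to a bound which holds with high probability. The obstacle is that $f$ is unbounded, so we first study an idealized candidate which ignores a set $B\subset X$.

Fix $\alpha\ge0$, and call $i\in I_1$ \emph{active} if $s_i=1$ and $x_i\notin B$. Let $g_n$ be the base predictor trained on the active pairs $(x_i,u_i)$ with $i<n$. Let $H_n$ be the hat matrix of the active inputs with $i\le n$, padded with zeros to a $2L\times2L$ matrix. With $\xi_i=u_i-m(x_i)$, define
\begin{equation}\label{eq:ideal}
g^\circ=\frac1L\sum_{n=L+1}^{2L}g_n,\qquad \bar H=\frac1L\sum_{n=L+1}^{2L}H_n,\qquad W=2\xi^\top\bar H\xi+5\sum_i\bar H_{ii}|u_i| .
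\end{equation}

\begin{thm}\label{t:ideal}
Let $P\in\PP$ have an atomless input marginal, let $f\in\Hk$ have finite risk, and let $\tau\ge1$. There is a set $B$ with $P_X(B)\le288\tau/L$ such that, for each $\alpha\ge0$, with probability at least $1-2e^{-\tau}$ over the data and masks of $I_1$,
\begin{equation}\label{eq:idealbound}
R(g^\circ)-R(f)\le\frac2L\big(\alpha\|f\|_k^2+W+6912\,\tau\big).
\end{equation}
\end{thm}

The use of a forward and a reverse martingale is due to Aden-Ali et al.\ \cite{ACSZ23}, who treat realizable problems. Cancelling variances by a quadratic term follows van der Hoeven et al.\ \cite{HZC23}. The additional point here is the choice of $B$: the loss which $f$ incurs on $B$ cancels the deviation caused by its large values outside $B$.

\begin{proof}
Put $p=288\tau/L$. If $P_X(|f|>9)\le p$, take $M=9$ and $B=\{|f|>9\}$. Otherwise, since $P_X$ is atomless, there are $M\ge9$ and $B$ with $P_X(B)=p$ and $\{|f|>M\}\subset B\subset\{|f|\ge M\}$. Set $A=M+3$ and $\theta=1/(24A^2)$.

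For $g:X\to[-1,1]$ write
\[
\ell(g,x)=(g(x)-m(x))^2-(f(x)-m(x))^2 .
\]
Outside $B$ we have $|g-f|\le A$ and $|\ell(g,\cdot)|\le A|g-f|$. Let $o_n$ be the indicator that $n$ is active, and put
\[
V_n=o_n\big(g_n(x_n)-f(x_n)\big)^2,\qquad Y_n=o_n\,\ell(g_n,x_n)+\tfrac1{12}V_n .
\]
Then $Y_n^2\le2A^2V_n$ and $|\theta Y_n|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
\begin{equation}\label{eq:two}
e^{-\theta Y_n}\le1-\theta\,o_n\ell(g_n,x_n),\qquad
e^{\theta Y_n}\le1+\theta\big(o_n\ell(g_n,x_n)+\tfrac16V_n\big).
\end{equation}
The tuples $w_i=(x_i,y_i,s_i,r_i)$ are i.i.d., and $g_n$ is a symmetric function of $w_1,\dots,w_{n-1}$. All sums over $n$ below run from $L+1$ to $2L$.

\emph{Forward step.} Let $a_n=\frac12\int_{X\setminus B}\ell(g_n,x)\,P_X(dx)$. The first inequality in \eqref{eq:two} gives $\E[e^{\theta(a_n-Y_n)}\mid w_1,\dots,w_{n-1}]\le1$. By Markov's inequality and convexity of $\ell$ in $g$, with probability at least $1-e^{-\tau}$,
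\[
\frac L2\int_{X\setminus B}\ell(g^\circ,x)\,P_X(dx)\le\sum_na_n\le\sum_nY_n+\frac\tau\theta .
\]

\emph{Reverse step.} Let $\mathcal G_n$ be generated by the unordered collection $\{w_1,\dots,w_n\}$ and by $w_{n+1},\dots,w_{2L}$. These $\sigma$-fields decrease in $n$, and $Y_n$ is $\mathcal G_{n-1}$-measurable. The variable
\[
U_n=\alpha\|f\|_k^2+2\xi^\top H_n\xi+5\sum_i(H_n)_{ii}|u_i|\ \ge0
\]
is $\mathcal G_n$-measurable. Given $\mathcal G_n$, each of the first $n$ tuples is equally likely to be in position $n$. The second inequality in \eqref{eq:two} and Lemma \ref{l:loo}, applied to the active pairs with $i\le n$, therefore give
\[
\E[e^{\theta Y_n}\mid\mathcal G_n]\le1+\theta U_n/n\le e^{\theta U_n/L}.
\]
Conditioning successively on $\mathcal G_{L+1},\dots,\mathcal G_{2L}$ shows that $\E\exp(\theta\sum_n(Y_n-U_n/L))\le1$. Hence, with probability at least $1-e^{-\tau}$,
\[
\sum_nY_n\le\alpha\|f\|_k^2+W+\frac\tau\theta .
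\]

\emph{The set $B$.} On $B$ we have $\ell(g^\circ,\cdot)\le4-(M-1)^2\le-A^2/3$, because $M\ge9$. Adding the three estimates yields
\[
\frac L2\big(R(g^\circ)-R(f)\big)\le\alpha\|f\|_k^2+W+A^2\Big(48\tau-\frac L6P_X(B)\Big).
\]
The last term vanishes if $P_X(B)=p$. Otherwise $A=12$, and it is at most $6912\tau$.
\end{proof}

\section{Statistical robustness}

\subsection{Quantitative robustness}

Three lemmas prepare the main theorem. The first will control the term $W$ when the outputs are heavy tailed. It is a version, for summands that are not identically distributed, of the trimming principle of Lugosi and Mendelson \cite{LM21} and Diakonikolas et al.\ \cite{DKP20}. The proof by duality and rounding follows the latter.

We use Talagrand's inequality in the following form \cite{Mas00}. Let $\zeta_i$ be independent, let $\psi$ range over a countable class of functions bounded by $1$, and put
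\[
S=\sup_\psi\Big|\sum_i\big(\psi(\zeta_i)-\E\psi(\zeta_i)\big)\Big|,\qquad \sigma^2=\sup_\psi\sum_i\operatorname{Var}\psi(\zeta_i).
\]
Then $S\le2\E S+C(\sigma\sqrt t+t)$ with probability at least $1-e^{-t}$.

\begin{lema}\label{l:trim}
Let $K\ge1$, let $\zeta_1,\dots,\zeta_n$ be independent random vectors in a Euclidean space, and put $\mu=\sum_i\E\zeta_i$. Suppose that $\sum_i\E\langle\theta,\zeta_i\rangle^2\le|\theta|^2$ for all $\theta$ and that $\sum_i\E|\zeta_i|^2\le K$. With probability at least $1-2e^{-K}$ there is a set $I$ of indices with
\begin{equation}\label{eq:trim}
|I|+\sum_{i\notin I}|\zeta_i|^2+\Big|\sum_{i\notin I}\zeta_i-\mu\Big|^2\le CK .
\end{equation}
\end{lema}

\begin{proof}
By the minimax theorem,
\begin{align*}
V&:=\min_{w\in[0,1]^n}\Big\{\sum_i(1-w_i)+\sum_iw_i|\zeta_i|^2+\sqrt K\,\Big|\sum_iw_i\zeta_i-\mu\Big|\Big\}\\
&=\max_{|\theta|\le\sqrt K}\Big\{\sum_i\min\{1,\langle\theta,\zeta_i\rangle+|\zeta_i|^2\}-\langle\theta,\mu\rangle\Big\}.
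\end{align*}
For real $a$ and $b\ge0$ we have $\min\{1,a+b\}\le T(a)+\min\{2,b\}$ and $|T(a)-a|\le a^2$. Therefore
\[
V\le S+K+\sum_i\min\{2,|\zeta_i|^2\},\qquad
S:=\sup_{|\theta|\le\sqrt K}\Big|\sum_i\big(T(\langle\theta,\zeta_i\rangle)-\E T(\langle\theta,\zeta_i\rangle)\big)\Big| .
\]
Symmetrization and contraction give $\E S\le4\sqrt K(\sum_i\E|\zeta_i|^2)^{1/2}\le4K$, and the variance parameter is at most $K$. Talagrand's inequality and \eqref{eq:sb} show that $V\le CK$ with probability at least $1-2e^{-K}$.

Take a minimizer $w$, and put each $i$ into $I$ independently with probability $1-w_i$. The left side of \eqref{eq:trim} then has mean at most $2V+V^2/K\le CK$, so a suitable $I$ exists.
\end{proof}

The second lemma shows that a single candidate has a small but controlled chance of being accurate while avoiding any prescribed small set of observations.

\begin{lema}\label{l:cand}
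There is a universal constant $c_0$ with the following property. Let $P\in\PP$, $f\in\Hk$ and $\lambda>0$, and let $K\ge\max\{1,\NN_N(\lambda)\}$ be an integer. Let $g$ be a candidate of level $K$ computed from the clean sample. With probability at least $1-15e^{-K}$ over that sample, every $J\subset I_1\cup I_2$ with $|J|\le K$ satisfies
\[
\Pr_{\rm masks}\Big(s_i=0\text{ for all }i\in J,\ \text{ and }\ R(g)\le R(f)+C\big(\lambda\|f\|_k^2+K/N\big)\Big)\ge e^{-c_0K}.
\]
\end{lema}

\begin{proof}
We may assume $R(f)<\infty$. We may also assume that $P_X$ is atomless: appending to $x$ an independent uniform coordinate, which $k$ and $f$ ignore, changes neither the candidates nor their risks.

Let $\tau=(c_1+1)K$, where $c_1$ is the universal constant obtained in Step 2 below. That constant does not depend on $B$. Take $B$ from Theorem \ref{t:ideal}, and define $g^\circ$, $\bar H$ and $W$ by \eqref{eq:ideal} with the parameter $\alpha$ of Definition \ref{d:cand}. This parameter is independent of the data and masks of $I_1$.

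\emph{Step 1: the regularization parameter.} For $j=1,2$ and $a\ge0$, let $D^j(a)=D_a(x_i:i\in I_j,\ s_i=1)$. Both variables have the same mean $d(a)$, which is continuous, nonincreasing and tends to zero. By Lemma \ref{l:dof}, $d(N\lambda)\le K$. Let $a_0$ be the smallest $a\ge0$ with $d(a)\le16K$. By \eqref{eq:sb}, each of the following events has probability at most $e^{-3K}$:
\begin{itemize}
\item $\alpha>N\lambda$, since this forces $D^2(N\lambda)>5K$;
\item $\alpha<a_0$, since this forces $d(a_0)=16K$ and $D^2(a_0)\le5K$;
\item $D^1(a_0)>35K$.
\end{itemize}
Outside these events, $\alpha\le N\lambda$ and $\tr\bar H\le D^1(\alpha)\le35K$.

\emph{Step 2: the outputs.} Condition on all inputs and all bits $s_i$. This fixes $\alpha$ and $\bar H$. Let $v_i$ be the $i$th column of $\bar H^{1/2}$, and put $\zeta_i=y_iv_i$ and $\mu=\sum_im(x_i)v_i$. The $\zeta_i$ are conditionally independent, and Assumption \ref{A} gives
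\[
\sum_i\E\langle\theta,\zeta_i\rangle^2\le\theta^\top\bar H\theta\le|\theta|^2,\qquad \sum_i\E|\zeta_i|^2\le\tr\bar H .
\]
Let $E_1$ be the event that $\alpha\le N\lambda$, that $\tr\bar H\le35K$, and that a set $I$ as in Lemma \ref{l:trim} exists, with $35K$ in place of $K$. This event does not involve the bits $r_i$, and $\Pr(E_1^c)\le5e^{-3K}$. By Markov's inequality, outside a set of samples of probability at most $10e^{-K}$,
\[
\Pr_{\rm masks}(E_1^c)\le2^{-K-1}.
\]
For the remaining samples and any $|J|\le K$, the bits $s_i$ vanish on $J$ and $E_1$ occurs with probability at least $2^{-K-1}$.

Suppose this happens. Since $2|y_i|\le1+y_i^2$,
\[
W\le2\Big|\sum_i2r_i\zeta_i-\mu\Big|^2+5\tr\bar H+5\sum_ir_i|\zeta_i|^2 .
\]
The bits $r_i$ vanish on $I$ with probability $2^{-|I|}\ge e^{-CK}$. Given this,
\[
\sum_i2r_i\zeta_i-\mu=\Big(\sum_{i\notin I}\zeta_i-\mu\Big)+\sum_{i\notin I}(2r_i-1)\zeta_i ,
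\]
so $W$ has conditional mean at most $CK$ by \eqref{eq:trim}. Markov's inequality now provides a universal $c_1$ such that
\begin{equation}\label{eq:step2}
\Pr_{\rm masks}\big(s_i=0\text{ on }J,\ \alpha\le N\lambda,\ W\le c_1K\big)\ge e^{-c_1K}.
\end{equation}

\emph{Step 3: the risk.} Inequality \eqref{eq:idealbound} fails with joint probability at most $2e^{-(c_1+1)K}$. Outside a set of samples of probability at most $4e^{-K}$, it therefore fails with probability at most $\frac12e^{-c_1K}$ over the masks. In view of \eqref{eq:step2}, the event
\[
E_2=\big\{s_i=0\text{ on }J,\ \ R(g^\circ)\le R(f)+C(\lambda\|f\|_k^2+K/N)\big\}
\]
has probability at least $\frac12e^{-c_1K}$ over the masks.

\emph{Step 4: removing the idealization.} Let $J_B=\{i\in I_1:x_i\in B\}$. By \eqref{eq:sb}, $|J_B|\le1152\tau+K$ outside a set of samples of probability at most $e^{-K}$. The event $E_2$ does not depend on the bits $s_i$ with $i\in J_B\setminus J$. Requiring these bits to vanish as well multiplies its probability by at least $2^{-|J_B|}$, and makes $g=g^\circ$. The three exceptional sets do not depend on $J$, and their probabilities add up to at most $15e^{-K}$.
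\end{proof}

The third lemma aggregates a weighted list of bounded functions. It combines the use of midpoints \cite{Men19,MVZ21}, which goes back to Audibert's star algorithm \cite{Aud07}, with the penalized criterion of $Q$-aggregation \cite{LR14} and a truncation in the manner of Catoni \cite{Cat12}.

Let $g_1,\dots,g_M:X\to[-1,1]$ have penalties $\pi_j\ge0$ with $\sum_je^{-\pi_j}\le1$. Put $\eta=1/200$, $g_{ab}=(g_a+g_b)/2$ and
\[
\rho_{abj}(z)=\eta\Big[2\big(y-g_{ab}(x)\big)\big(g_j(x)-g_{ab}(x)\big)-\tfrac56\big(g_j(x)-g_{ab}(x)\big)^2\Big].
\]
Given $\tilde z_1,\dots,\tilde z_n$, the \emph{aggregate} is $g_{ab}$ for the first pair $(a,b)$ which minimizes
\[
\Psi(a,b)=\pi_a+\pi_b+\max_j\Big\{\sum_{i=1}^nT(\rho_{abj}(\tilde z_i))-3\pi_j\Big\}.
\]

\begin{lema}\label{l:agg}
Let the list be fixed, let $z_1,\dots,z_n$ be i.i.d.\ from $P\in\PP$, and let $\nu$ be the number of $i$ with $\tilde z_i\ne z_i$. With probability at least $1-2e^{-t}$, the aggregate $g$ satisfies
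\[
R(g)\le R(g_j)+\frac{200(4\pi_j+2t+4\nu)}{n}\qquad\text{for all }j .
\]
\end{lema}

\begin{proof}
Write $\rho=\rho_{abj}$ and $\Delta=\|g_j-g_{ab}\|^2$. Assumption \ref{A} gives
\[
\E\rho=\eta\big(R(g_{ab})-R(g_j)+\tfrac16\Delta\big),\qquad \E\rho^2\le\eta^2\big(4+\tfrac53\big)^2\Delta\le\tfrac\eta6\Delta .
\]
The inequality $e^{T(a)}\le1+a+a^2$ holds for every real $a$. Hence
\begin{equation}\label{eq:mgf}
\E e^{-T(\rho)}\le e^{-\eta(R(g_{ab})-R(g_j))},\qquad \E e^{T(\rho)}\le e^{\eta(R(g_{ab})-R(g_j)+\Delta/3)} .
\end{equation}

We first show that the minimum of $\Psi$ is small. Let $(a,b)$ minimize the deterministic criterion
\[
\Gamma(a,b)=\tfrac23R(g_{ab})+\tfrac16\big(R(g_a)+R(g_b)\big)+\frac{\pi_a+\pi_b}{\eta n}.
\]
On expanding the squares, the terms in $\|g_a-g_b\|^2$ cancel, and we find for every $j$ that
\[
0\le\Gamma(j,b)+\Gamma(a,j)-2\Gamma(a,b)=R(g_j)-R(g_{ab})-\tfrac13\Delta+\frac{2\pi_j-\pi_a-\pi_b}{\eta n}.
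\]
By the second bound in \eqref{eq:mgf} and a union bound with weights $e^{-\pi_j}$, with probability at least $1-e^{-t}$,
\[
\sum_iT(\rho_{abj}(z_i))\le3\pi_j-\pi_a-\pi_b+t\qquad\text{for all }j .
\]
Replacing $z_i$ by $\tilde z_i$ changes each such sum by at most $2\nu$. Thus $\min\Psi\le t+2\nu$.

Next, apply the first bound in \eqref{eq:mgf} and a union bound over all triples. With probability at least $1-e^{-t}$, all $a,b,j$ satisfy
\[
\eta n\big(R(g_{ab})-R(g_j)\big)\le\sum_iT(\rho_{abj}(z_i))+\pi_a+\pi_b+\pi_j+t\le\Psi(a,b)+4\pi_j+t+2\nu .
\]
It remains to insert the minimizer of $\Psi$.
\end{proof}

We can now define the estimator $\hat g_N$. For each $K=1,\dots,N$, generate $\lceil e^{(c_0+1)K}\rceil$ candidates of level $K$ from the observed data, with independent masks, and give each the penalty $(c_0+3)K$. Then $\sum_je^{-\pi_j}\le\sum_K2e^{-2K}\le1$. Let $\tilde g_N$ be the aggregate of this list on the block $I_3$, and let $\hat g_N$ be the average of $\tilde g_N$ over all values of the masks. For $N<6$ put $\hat g_N=0$. This is a deterministic estimator with values in $[-1,1]$. It depends only on the kernel and the data.

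\begin{thm}[Quantitative statistical robustness]\label{t:main}
There is a universal constant $C$ with the following property. Let $k$ be any measurable kernel, let $P$ satisfy Assumption \ref{A}, and let the data be i.i.d.\ from $Q$ with $\TV(P,Q)\le\delta$. Then for every $N$ and every $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
R_P(\hat g_N)\le\inf_{f\in\Hk,\ \lambda>0}\Big\{R_P(f)+C\lambda\|f\|_k^2+C\,\frac{\NN_N(\lambda)}N\Big\}+C\Big(\frac tN+\delta\Big),
\end{equation}
where $\NN_N$ is the effective dimension under $P$.
\end{thm}

\begin{proof}
Every $g$ with values in $[-1,1]$ satisfies $R(g)\le R(f)+4$ for all $f$. So we may assume $N\ge6$. The infimum in \eqref{eq:main} is not random. It therefore suffices to treat a fixed pair $(f,\lambda)$ which attains it to within $1/N$.

Let $K=\lceil\NN_N(\lambda)+2N\delta+t\rceil$. We claim that, with probability at least $1-19e^{-t}$ over the data and the masks,
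\begin{equation}\label{eq:rand}
R(\tilde g_N)\le R(f)+C\big(\lambda\|f\|_k^2+K/N\big).
\end{equation}
This is trivial if $K>N$, so let $K\le N$. By \eqref{eq:sb}, at most $K$ observations are corrupted, except with probability $e^{-t}$. Apply Lemma \ref{l:cand}, with $J$ the set of corrupted indices in $I_1\cup I_2$. When $s_i=0$ on $J$, the observed and the clean sample produce the same candidate. Hence, outside a further event of probability $15e^{-K}$, each candidate of level $K$ obeys the bound in \eqref{eq:rand} with conditional probability at least $e^{-c_0K}$. The conditional probability that none of them does is at most $\exp(-e^K)\le e^{-K}$. The list is independent of the pairs $(z_i,\tilde z_i)$ with $i\in I_3$. Lemma \ref{l:agg} with $n=2L$ now proves the claim.

The estimator does not depend on $t$. So there is a universal $C_1$ such that
\[
\Xi:=\frac N{C_1}\big(R(\tilde g_N)-R(f)\big)-N\lambda\|f\|_k^2-\NN_N(\lambda)-N\delta
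\]
satisfies $\Pr(\Xi>t)\le19e^{-t}$ for all $t\ge1$. It follows that $\E e^{\Xi/2}\le C$. Since $R$ is convex, Jensen's inequality gives the same moment bound with $\hat g_N$ in place of $\tilde g_N$. Markov's inequality yields \eqref{eq:main}.
\end{proof}

The bound contains the optimal choice of the regularization parameter, although the estimator is not told this choice. The coefficient of $\delta$ does not depend on $\lambda$, so tuning for accuracy costs nothing in robustness.

\begin{ex}
If $k$ has finite rank $D$, then $\NN_N(\lambda)\le D$. Letting $\lambda\downarrow0$ in \eqref{eq:main} gives
\[
R_P(\hat g_N)-\inf_{f\in\Hk}R_P(f)\le C\Big(\frac{D+t}N+\delta\Big).
\]
For the linear kernel on $\R^d$ we have $D=d$, and the logarithm in \eqref{eq:mvz} disappears. For the polynomial kernel $(\gamma\langle x,x'\rangle+1)^q$, a running example in \cite{GXZ20}, we have $D=\binom{d+q}{q}$. No moment of $x$ is required.
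\end{ex}

\subsection{Qualitative robustness}

Lemma \ref{l:dof} shows that every kernel and every input distribution satisfy
\begin{equation}\label{eq:tight}
\frac{\NN_N(N^{-1/2})}{N}\le\E_P\min\Big\{1,\frac{k(x,x)}{\sqrt N}\Big\}\longrightarrow0 .
\end{equation}
This yields robustness of the law of the estimator, in the sense studied in \cite{GXZ20} but with total variation on the data. Let $d_K$ be the Kantorovich distance between distributions on $L^2(P_X)$.

\begin{coro}
Let $P\in\PP$, and suppose that $m$ lies in the closure of $\Hk\cap L^2(P_X)$ in $L^2(P_X)$. Then $\E\|\hat g_N-m\|^2\to0$ on clean data, and
\[
\lim_{\delta\downarrow0}\ \sup_N\ \sup_{\TV(P,Q)\le\delta}d_K\big(P^{\otimes N}\circ\hat g_N^{-1},\,Q^{\otimes N}\circ\hat g_N^{-1}\big)=0 .
\]
\end{coro}

\begin{proof}
Integrating the tail bound \eqref{eq:main} and using \eqref{eq:tight} gives $\E\|\hat g_N-m\|^2\le\epsilon_N+C\delta$ under both laws. Here $\epsilon_N\to0$ depends only on $P$ and $k$. The distance is therefore at most $2\sqrt{\epsilon_N+C\delta}$. By coupling the samples, it is also at most $2N\delta$. Use the first bound for large $N$ and the second for the remaining $N$.
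\end{proof}

\section{Uniform consistency}

We turn to guarantees against the ball $\F$ which hold uniformly in $P$. The first follows from \eqref{eq:main} and \eqref{eq:tight} with $t=cN\epsilon$. It replaces moment and compactness conditions on the inputs by tightness of $k(x,x)$.

\begin{coro}
Let $\mathcal M\subset\PP$ satisfy $\sup_{P\in\mathcal M}P(k(x,x)>a)\to0$ as $a\to\infty$. For every $\epsilon>0$ there is $N_0$ such that
\[
Q^{\otimes N}\big(R_P(\hat g_N)-\vt(P)>\epsilon\big)\le e^{-cN\epsilon}
\]
whenever $N\ge N_0$, $P\in\mathcal M$ and $\TV(P,Q)\le c\epsilon$.
\end{coro}

Next we allow all input distributions. Let $\mathcal E_N(t,\delta)$ be the infimum of the numbers $\epsilon\ge0$ for which some estimator $g$ satisfies
\[
Q^{\otimes N}\big(R_P(g)-\vt(P)>\epsilon\big)\le e^{-t}\qquad\text{for all }P\in\PP\text{ and all }Q\text{ with }\TV(P,Q)\le\delta .
\]
The kernel enters the answer only through the numbers
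\[
\omega_n:=\frac1n\sup_{x_1,\dots,x_n\in X}\lambda_{\min}\big([k(x_i,x_j)]_{i,j=1}^n\big)\in[0,\infty],\qquad
\varrho_N:=\inf_{n\ge1}\Big(\frac nN+\beta^2\omega_n\Big).
\]

\begin{thm}[Minimax rate]\label{t:minimax}
Let $k$ be any measurable kernel and suppose that $\beta^2\sup_xk(x,x)\ge1$. For all $N\ge1$, $t\ge2$ and $\delta\in[0,1]$,
\[
c\,\min\Big\{1,\ \varrho_N+\frac tN+\delta\Big\}\le\mathcal E_N(t,\delta)\le C\,\min\Big\{1,\ \varrho_N+\frac tN+\delta\Big\},
\]
with universal constants $c$ and $C$. The upper bound holds for every $\beta>0$ and is attained by $\hat g_N$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava \cite{SS12}, applied to $H^{1/2}$ with parameter $1/2$. It states that an $N\times N$ matrix $0\preceq H\preceq I$ has a principal submatrix of order at least $\lfloor\tr H/4\rfloor$ whose smallest eigenvalue is at least $\tr H/(4N)$.

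Let $\lambda>\omega_n$, and let $H=G(G+N\lambda I)^{-1}$ be the hat matrix of any $N$ inputs. Suppose that $\tr H\ge4n$. Then $H$ has a principal submatrix of order $n$ with smallest eigenvalue at least $n/N$. Since $G\succeq N\lambda H$, the corresponding submatrix of $G$ has smallest eigenvalue at least $n\lambda>n\omega_n$, which is impossible. Hence $\NN_N(\lambda)\le4n$ for every $P$. Insert this into \eqref{eq:main}, let $\lambda\downarrow\omega_n$ and minimize over $n$. The excess risk of $\hat g_N$ is also at most $4$.

\emph{Lower bound in $t$ and $\delta$.} Choose $x_0$ with $\beta^2k(x_0,x_0)\ge1/2$, and put $p=\min\{1/2,\max\{\delta,t/(4N)\}\}$. Under $P_\pm$ let $x=x_0$, and let $y=\pm p^{-1/2}$ with probability $p$ and $y=0$ otherwise. Both distributions belong to $\PP$. The values $m(x_0)=\pm\sqrt p$ are attained in $\F$, so the excess risk of $g$ is $(g(x_0)\mp\sqrt p)^2$. On the sample in which all outputs vanish, this is at least $p$ for one of the two signs.

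If $p\le\delta$, that sample is certain under the admissible distribution $Q$ concentrated at $(x_0,0)$. Otherwise $p\le t/(4N)$, and under $Q=P_\pm$ it has probability $(1-p)^N\ge e^{-t/2}>e^{-t}$. Thus $\mathcal E_N(t,\delta)\ge p$.

\emph{Lower bound in $\varrho_N$.} We apply Assouad's method with $Q=P$. Fix $n$ with $\omega_n>0$, and put $a^2=\frac1{16}\min\{1,n/N,\beta^2\omega_n\}$. There are points $x_1,\dots,x_n$ whose Gram matrix has smallest eigenvalue at least $na^2/\beta^2$. For every $\sigma\in\{\pm1\}^n$, the interpolant of minimal norm of the values $a\sigma_i$ then lies in $\F$.

Under $P_\sigma$ let $x$ be uniform on these points, and let $y\in\{\pm1\}$ have conditional mean $a\sigma_i$ at $x_i$. The excess risk of $g$ is at least $a^2$ times the fraction of indices with $\sigma_ig(x_i)\le0$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
{\rm KL}\big(P_\sigma^{\otimes N}\,\|\,P_{\sigma'}^{\otimes N}\big)=\frac Nn\,a\log\frac{1+a}{1-a}\le\frac{3Na^2}n\le\frac3{16}.
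\]
By Pinsker's inequality, the two laws are within total variation distance $1/3$. For uniform $\sigma$, the fraction above therefore has mean at least $1/3$, and is at least $1/6$ with probability at least $1/5$. Consequently some $\sigma$ satisfies
\begin{equation}\label{eq:assouad}
P_\sigma^{\otimes N}\Big(R_{P_\sigma}(g)-\vt(P_\sigma)\ge\tfrac1{96}\min\{1,n/N,\beta^2\omega_n\}\Big)\ge\tfrac15>e^{-2}.
\end{equation}

If $\beta^2\omega_N>1$, take $n=N$ in \eqref{eq:assouad}. Otherwise let $n_*\le N$ be the least $n$ with $\beta^2\omega_n\le n/N$, so that $\varrho_N\le2n_*/N$. If $n_*=1$, then $\varrho_N\le t/N$ and the previous lower bound suffices. If $n_*\ge2$, then \eqref{eq:assouad} with $n=n_*-1$ gives $\mathcal E_N(t,\delta)\ge(n_*-1)/(96N)\ge\varrho_N/384$.
\end{proof}

We say that $\F$ is \emph{learnable} if $\mathcal E_N(t,0)\to0$ as $N\to\infty$ for every $t\ge2$.

\begin{thm}[Learnable kernels]\label{t:char}
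For every measurable kernel $k$ and every $\beta>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $\F$ is learnable.
\item[(b)] $\omega_n<\infty$ for some $n$.
\item[(c)] $k=k_1+k_2$, where $k_1$ is a kernel of finite rank and $k_2$ is a bounded kernel.
\end{itemize}
If $k_1$ has rank $D$ and $\sup_xk_2(x,x)\le\kappa$, then $\varrho_N\le(D+1)/N+2\beta\sqrt{\kappa/N}$.
\end{thm}

\begin{proof}
If (b) fails, then $k$ is unbounded and $\varrho_N=\infty$. Theorem \ref{t:minimax} shows that (a) fails.

Suppose that (c) holds and $n>D$. The Gram matrix of $k_1$ on $n$ points has a null space of dimension at least $n-D$. The Gram matrix of $k_2$ has trace at most $n\kappa$. Hence $\omega_n\le\kappa/(n-D)$. The choice $n=D+1+\lfloor\beta\sqrt{\kappa N}\rfloor$ gives the bound on $\varrho_N$, and (a) follows.

Suppose that (b) holds, and fix $\kappa>n^2\omega_n$. We use the maximal volume principle; compare \cite{GT01}. For a finite set $X_0\subset X$, choose $S\subset X_0$ to maximize $\kappa^{-|S|}\det G_S$. Here $G_S$ is the Gram matrix, and the empty set has value $1$. Adding a point multiplies the Gram determinant by the squared distance of its feature vector from the span of the previous ones. Maximality therefore has two consequences. Every $\Phi(x)$ with $x\in X_0$ has squared distance at most $\kappa$ from the span of $\Phi(S)$. Every $\Phi(x)$ with $x\in S$ has squared distance at least $\kappa$ from the span of $\Phi(S\setminus\{x\})$.

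If $|S|\ge n$, the Gram matrix $G$ of any $n$ points of $S$ satisfies $(G^{-1})_{ii}\le1/\kappa$. Then $\lambda_{\min}(G)\ge\kappa/n>n\omega_n$, a contradiction. Thus $|S|<n$.

Let $\Pi$ be the projector onto the span of $\Phi(S)$, and define $k_{X_0}(x,x')=\langle\Pi\Phi(x),\Pi\Phi(x')\rangle_k$ on $X\times X$. Both $k_{X_0}$ and $k-k_{X_0}$ are positive semidefinite. All $n\times n$ Gram determinants of $k_{X_0}$ vanish, and $(k-k_{X_0})(x,x)\le\kappa$ on $X_0$. Moreover $k_{X_0}(x,x')^2\le k(x,x)k(x',x')$. By Tychonoff's theorem, the net $(k_{X_0})$, indexed by the finite subsets of $X$, has a pointwise cluster point $k_1$. The listed properties pass to the limit. So $k_1$ has rank less than $n$, and $k_2=k-k_1$ is a kernel bounded by $\kappa$.
\end{proof}

In particular there are no slow rates. At fixed confidence and without contamination, the minimax excess risk is either $O(N^{-1/2})$ or bounded away from zero.

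\begin{ex}
For the linear kernel on $\R^d$, we have $\omega_n=\infty$ for $n\le d$ and $\omega_n=0$ for $n>d$. Thus $\varrho_N=(d+1)/N$ for every $\beta$. For the Gaussian kernel on $\R^d$, widely separated points give $\omega_n=1/n$, so $\varrho_N$ is of order $\beta/\sqrt N$ when $\beta\ge1$. The sum of a Gaussian and a polynomial kernel is unbounded and of infinite rank, but its balls are learnable. For the Brownian kernel $\min\{x,x'\}$ on $[0,\infty)$, the points $x_j=ja$ with $a\to\infty$ give $\omega_n=\infty$ for all $n$. The same holds for $e^{xx'}$ on $\R$, with $x_j=a+j$. No ball of these last two kernels is learnable.
\end{ex}

Our last result explains why $\hat g_N$ has to leave $\F$. It extends to every unbounded kernel a fact known for the linear kernel \cite{Sha15,MVZ21}. It applies in particular to regularized empirical risk minimization over $\F$, whatever the regularization parameter.

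\begin{thm}\label{t:proper}
Let $k$ be unbounded and $\beta>0$. There is $\epsilon>0$ such that, for every $N$ and every measurable estimator $\hat f:Z^N\to\F$, some $P$ with $|y|\le1$ satisfies
\[
P^{\otimes N}\big(R_P(\hat f)-\vt(P)\ge\epsilon\big)\ge\tfrac15 .
\]
\end{thm}

\begin{proof}
If $\omega_n=\infty$ for all $n$, use \eqref{eq:assouad} with $n=N$. Otherwise $k=k_1+k_2$ as in Theorem \ref{t:char}. By the theorem on sums of kernels \cite{Aro50}, each $f\in\Hk$ can be written as $f_1+f_2$, where $f_j\in\mathcal H_{k_j}$ depends linearly and continuously on $f$. The function $f_2$ is bounded, and $f_1$ lies in the finite dimensional space $V=\mathcal H_{k_1}$. The bounded functions in $\Hk$ therefore form a closed subspace $\mathcal H_b$. By the uniform boundedness principle, there is $A$ with $\sup_x|f(x)|\le A\|f\|_k$ on $\mathcal H_b$. Put $\F_b=\F\cap\mathcal H_b$.

We claim that there are a finite set $X_0$ and $f_*\in\F$, with $|f_*|\le1$ on $X_0$, such that no member of $\F_b$ agrees with $f_*$ on $X_0$. Suppose not. We construct inductively points $x_1,\dots,x_n$ such that each $\sigma\in\{\pm1\}^n$ has some $f_\sigma\in\F_b$ with $1/2<\sigma_if_\sigma(x_i)<1$ for all $i$. The case $n=0$ is trivial. Given $n$, shrink the $f_\sigma$ slightly so that $\|f_\sigma\|_k<\beta$. The functions
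\[
f_\sigma+\big(\pm\tfrac34-f_\sigma(x)\big)\frac{k(\cdot,x)}{k(x,x)}
\]
take the values $\pm3/4$ at $x$, and differ from $f_\sigma$ by at most $(1+A\beta)/\sqrt{k(x,x)}$ in norm. If $x_{n+1}=x$ has $k(x,x)$ large enough, they lie in $\F$ and satisfy all $n+1$ conditions. By our supposition they can be replaced by members of $\F_b$. This completes the induction. Averaging over $\sigma$ gives
\[
\frac n2\le\E_\sigma\sup_{f\in\F_b}\sum_i\sigma_if(x_i)\le A\beta\sqrt n ,
\]
which is false for large $n$. The claim follows.

Let $P_0$ have $x$ uniform on $X_0$ and $y=f_*(x)$, so that $\vt(P_0)=0$. Since $\F_b$ is weakly compact, $\epsilon:=\min_{f\in\F_b}R_{P_0}(f)>0$. If $P_0^{\otimes N}(\hat f\in\F_b)\ge1/2$, take $P=P_0$.

Otherwise, choose a discrete distribution $\mu$ on $X$ for which the subspace of square integrable functions in $V$ has the smallest possible dimension. This subspace contains only bounded functions. Indeed, an unbounded member could be expelled by mixing $\mu$ with a suitable discrete distribution. Let $P_1$ have input marginal $\mu$ and $y=0$, and put
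\[
P=\Big(1-\frac1{4N}\Big)P_0+\frac1{4N}P_1 .
\]
Every $f\in\F\setminus\F_b$ has $R_P(f)=\infty$, whereas $\vt(P)\le R_P(0)\le1$. Finally, $P^{\otimes N}(\hat f\notin\F_b)\ge\frac12-\frac14\ge\frac15$.
\end{proof}

\section{Concluding remarks}

For the squared cost and a bounded conditional second moment of the output, we have determined how well any kernel can be learned when the input distribution is unrestricted and the data come from a total variation neighbourhood of the truth.

Several questions remain. Our estimator takes at least exponential time, and we do not know whether \eqref{eq:main} can be achieved efficiently. The aggregation step uses independence between the blocks, so the proof does not cover an adversary who sees the whole sample before corrupting it. Nor does it cover small displacements of all observations, as measured by the Prokhorov and Fortet-Mourier metrics in \cite{GXZ20}. It would also be of interest to find the counterpart of Theorem \ref{t:minimax} for other cost functions.

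\begin{thebibliography}{99}\small

\bibitem{ACSZ23} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, \emph{Proc. FOCS}, 2023.

\bibitem{Aro50} N. Aronszajn, Theory of reproducing kernels, \emph{Trans. Amer. Math. Soc.} 68 (1950).

\bibitem{Aud07} J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, \emph{Proc. NeurIPS}, 2007.

\bibitem{AW01} K. Azoury and M. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, \emph{Mach. Learn.} 43 (2001).

\bibitem{BM16} G. Blanchard and N. M\"ucke, Kernel regression, minimax rates and effective dimensionality: beyond the regular case, arXiv:1611.03979.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CaV07} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, \emph{Found. Comput. Math.} 7 (2007).

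\bibitem{Cat12} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012).

\bibitem{CS07} A. Christmann and I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, \emph{Bernoulli} 13 (2007).

\bibitem{DKP20} I. Diakonikolas, D. Kane and A. Pensia, Outlier robust mean estimation with subgaussian rates via stability, \emph{Proc. NeurIPS}, 2020.

\bibitem{FB81} M. Fischler and R. Bolles, Random sample consensus, \emph{Comm. ACM} 24 (1981).

\bibitem{FW02} J. Forster and M. Warmuth, Relative expected instantaneous loss bounds, \emph{J. Comput. System Sci.} 64 (2002).

\bibitem{GT01} S. Goreinov and E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, \emph{Contemp. Math.} 280 (2001).

\bibitem{GXZ20} S. Guo, H. Xu and L. Zhang, Statistical robustness of empirical risks in machine learning, arXiv preprint, May 2020.

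\bibitem{HC11} R. Hable and A. Christmann, On qualitative robustness of support vector machines, \emph{J. Multivariate Anal.} 102 (2011).

\bibitem{HZC23} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, High-probability risk bounds via sequential predictors, arXiv preprint, 2023.

\bibitem{LR14} G. Lecu\'e and P. Rigollet, Optimal learning with $Q$-aggregation, \emph{Ann. Statist.} 42 (2014).

\bibitem{LM21} G. Lugosi and S. Mendelson, Robust multivariate mean estimation: the optimality of trimmed mean, \emph{Ann. Statist.} 49 (2021).

\bibitem{Mas00} P. Massart, About the constants in Talagrand's concentration inequalities for empirical processes, \emph{Ann. Probab.} 28 (2000).

\bibitem{Men19} S. Mendelson, An optimal unrestricted learning procedure, arXiv:1707.05342.

\bibitem{MVZ21} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy, Distribution-free robust linear regression, \emph{Math. Stat. Learn.} 4 (2021).

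\bibitem{SSS10} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Learnability, stability and uniform convergence, \emph{J. Mach. Learn. Res.} 11 (2010).

\bibitem{Sha15} O. Shamir, The sample complexity of learning linear predictors with the squared loss, \emph{J. Mach. Learn. Res.} 16 (2015).

\bibitem{SS12} D. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, \emph{Israel J. Math.} 190 (2012).

\bibitem{Vov01} V. Vovk, Competitive on-line statistics, \emph{Internat. Statist. Rev.} 69 (2001).

\bibitem{ZXS24} S. Zhang, H. Xu and H. Sun, Statistical robustness of kernel learning estimator with respect to data perturbation, arXiv:2406.10555.

\end{thebibliography}

\end{document}
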